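\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\sset}[1]{\mathbb{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\step}[2]{\stackrel{\text{(#1)}}{#2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Secret Sharing with Additive Access Structures\\ from One Entropy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Miller and Chou considered secret sharing from a discrete memoryless source and a public channel when the family of authorized groups grows over time. They showed that a dealer who does not know the future can attain, at every time step, the best known secret rate for the current access structure. We give a short, self-contained proof of this theorem, with the same strong secrecy and uniformity guarantees and with rates understood, as in their proof, as limits. The dealer hashes its observation once, publishes a growing prefix of the hash, and uses the bits that follow as the secret. Reliability, secrecy, and uniformity are all consequences of one lower bound on the conditional entropy of a prefix. The proof uses no typical sets, no variational distance, and no coding theorem. Like the original, it is nonconstructive.
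\end{abstract}

\section{Introduction}
In secret sharing \cite{Shamir}, a dealer arranges that certain groups of participants can reconstruct a secret while other groups learn nothing about it. Classical schemes deliver shares over private channels. Other models rely instead on noisy channels \cite{Zou}, or on correlated observations and public messages \cite{CN10,Chou}. In these works the access structure is set once and for all. Access structures that change as new participants arrive, with privately delivered shares, are studied in \cite{KNY}.

Miller and Chou \cite{MC} introduced the Additive Access Structure (AAS), in which the participants and their correlated observations stay the same while more groups become authorized. After each change, the dealer selects a secret and sends a public message, without knowing which changes will follow. The main theorem of \cite{MC} states that the rate obtained in \cite{Chou} for a fixed access structure is achievable at all time steps simultaneously.

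The proof in \cite{MC} uses two families of quantized random binnings. It establishes reliability with a joint typicality decoder, and secrecy with a variance computation that treats typical and atypical sequences separately. It then sums over all access structures, converts variational distance into mutual information and entropy, and lets the quantization step vanish. Another route would be to invoke both Slepian--Wolf coding \cite{SW} and a privacy amplification or random binning theorem \cite{BBCM,Hayashi,OSRB}. That route still needs two coding arguments, which are merely located in the references.

In this paper, we show that one argument is enough. Hash the dealer's observation $Y^n$ into a string of bits. Given the observation $Z^n$ of a group, the first $k$ bits have entropy at most
\[
\min\{k,\;nH(Y|Z)\}.
\]
By Jensen's inequality, a random hash meets this bound up to $o(1)$, unless $k$ is close to $nH(Y|Z)$. Thus, from the viewpoint of the group, the bits before position $nH(Y|Z)$ are nearly uniform, and the bits after it are nearly determined by the earlier ones. The dealer publishes the string until it has passed this position for every authorized group, and takes as the secret the next bits, stopping before it reaches this position for any unauthorized group. When the access structure grows, the dealer publishes more of the same string.

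The tools are known, and our contribution is the reduction of the whole theorem to one inequality with one proof. The closest result is Hayashi's privacy amplification bound \cite[Theorem~1]{Hayashi}, which covers the range $k<nH(Y|Z)$ of our Lemma~\ref{lem}. The use of Jensen's inequality and of a fractional power in our proof follows his method. In the range $k>nH(Y|Z)$, the lemma bounds the remaining uncertainty studied by Tan and Hayashi \cite{TH}. Jensen's inequality also replaces packing lemmas in \cite{YAG}. Sending bin indices incrementally is the idea behind rateless Slepian--Wolf coding \cite{FS} and the strategy of \cite{MC}. Splitting one hash into a public part and a key is familiar in key distribution, e.g., \cite{TWT}.

Section~\ref{sec:problem} recalls the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:proof} contains the complete proof of the achievability theorem, and Section~\ref{sec:conclusion} concludes. The appendices, on which that proof does not depend, treat threshold structures and the convention on rates.

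\section{Problem Statement}\label{sec:problem}
Notation: Logarithms are in base two. For integers $a$ and $b$, $[a,b]\triangleq\{a,\dots,b\}$. We write $x^k\triangleq(x_1,\dots,x_k)$, which is empty for $k=0$, and $[r]^+\triangleq\max\{r,0\}$.

Fix a set of participants $\set{L}\triangleq[1,L]$ and random variables $(Y,X_1,\dots,X_L)$ on finite alphabets, with a known joint distribution. For $\set{B}\subseteq\set{L}$, let $X_{\set{B}}\triangleq(X_l)_{l\in\set{B}}$, where $X_\emptyset$ is a constant, and let
\[
h_{\set{B}}\triangleq H(Y|X_{\set{B}}).
\]
The pair $(Y^n,X_{\set{L}}^n)$ consists of $n$ independent copies of $(Y,X_{\set{L}})$. The following model is that of \cite{MC}.

\begin{definition}
An AAS is a finite sequence $(\sset{A}_t,\sset{U}_t)_{t\in\set{T}}$, with $\set{T}\triangleq[1,t_{\max}]$, of pairs of disjoint families of subsets of $\set{L}$. The authorized families $\sset{A}_t$ are closed under taking supersets and increase strictly with $t$. The unauthorized families $\sset{U}_t$ are nonincreasing. We take all the families to be nonempty, so that the extrema below are defined.
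\end{definition}

\begin{definition}
A secret sharing strategy of blocklength $n$ operates as follows. The dealer holds $Y^n$, and participant $l$ holds $X_l^n$. At time $t$:
\begin{enumerate}
\item The pair $(\sset{A}_t,\sset{U}_t)$ is revealed.
\item The dealer forms a secret $S_t\in\set{S}_t$ and a public message $M_t$, as functions of $Y^n$, $(\sset{A}_t,\sset{U}_t)$, $S^{t-1}$, and $M^{t-1}$.
\item Each group $\set{A}\in\sset{A}_t$ forms an estimate $\hat S_t(\set{A})$ from $(M^t,X_{\set{A}}^n)$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:ach}
A tuple $(R_t)_{t\in\set{T}}$ is achievable if there are strategies such that, for each $t\in\set{T}$ and as $n\to\infty$, we have $\frac1n\log|\set{S}_t|\to R_t$ and
\begin{align}
\max_{\set{A}\in\sset{A}_t}\Prob[\hat S_t(\set{A})\ne S_t]&\to0,\tag{Reliability}\\
\max_{\set{U}\in\sset{U}_t}I(S_t;M^t,X_{\set{U}}^n)&\to0,\tag{Secrecy}\\
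\log|\set{S}_t|-H(S_t)&\to0.\tag{Uniformity}
\end{align}
\end{definition}

In \cite{MC}, the secret alphabet is written with size $2^{nR_t}$, and the proof reaches $R_t$ in a limit. Definition~\ref{def:ach} makes this limit explicit. Appendix~\ref{app:rates} shows that the limit cannot be dispensed with, and that any smaller positive rate is attained with the alphabet size prescribed exactly.

\section{Results}\label{sec:results}
For each $t\in\set{T}$, define
\[
\alpha_t\triangleq\max_{\set{A}\in\sset{A}_t}H(Y|X_{\set{A}}),\qquad
\beta_t\triangleq\min_{\set{U}\in\sset{U}_t}H(Y|X_{\set{U}}).
\]

\begin{theorem}[Achievability {\cite[Theorem~1]{MC}}]\label{thm}
For every AAS, the tuple $(R_t)_{t\in\set{T}}$ given by
\[
R_t=[\beta_t-\alpha_t]^+
\]
is achievable. One rule, chosen from $n$ and the source distribution alone, serves every AAS, and the total rate of the messages sent up to time $t$ tends to $\alpha_t$.
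\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

The positive part only records that the secret is empty when $\beta_t\le\alpha_t$. The capacity result of \cite{MC} follows from Theorem~\ref{thm} and a standard converse.

\begin{corollary}[Capacity {\cite[Theorem~3]{MC}}]\label{cor}
Let $X_1,\dots,X_L$ be independent and uniform on $\set{X}$, and let $Y=X_{\set{L}}$. Suppose that $\sset{A}_t$ consists of the groups of size at least $u$, and $\sset{U}_t$ of the groups of size at most $v$, where $0\le v<u\le L$. Then the largest achievable rate at time $t$ is $(u-v)\log|\set{X}|$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

\subsection{Secret Sharing Strategy}
Let $N\triangleq\lceil n\log|\set{Y}|+n^{2/3}\rceil$, where $\set{Y}$ is the alphabet of $Y$. The strategy uses one public map $g:\set{Y}^n\to\{0,1\}^N$, chosen in Section~\ref{sec:hash}. Write $(G_1,\dots,G_N)\triangleq g(Y^n)$. Set $a_0\triangleq0$ and
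\[
a_t\triangleq\lceil n\alpha_t+n^{2/3}\rceil,\quad
b_t\triangleq\max\{a_t,\lfloor n\beta_t-n^{2/3}\rfloor\}.
\]
Since $\sset{A}_t$ grows with $t$, we have $a_{t-1}\le a_t\le b_t\le N$.

Encoding: At time $t$, the dealer outputs
\[
M_t\triangleq(G_i)_{a_{t-1}<i\le a_t},\qquad
S_t\triangleq(G_i)_{a_t<i\le b_t},
\]
with $\set{S}_t\triangleq\{0,1\}^{b_t-a_t}$. This requires only $g(Y^n)$, the pair $(\sset{A}_t,\sset{U}_t)$, and the total length $a_{t-1}$ of the past messages.

Decoding: A group $\set{A}\in\sset{A}_t$ outputs a most likely value of $S_t$ given $(M^t,X_{\set{A}}^n)$.

The messages $M^t$ concatenate to $G^{a_t}$, and appending $S_t$ gives $G^{b_t}$. By the chain rule, for every $\set{B}\subseteq\set{L}$,
\begin{equation}\label{eq:chain}
H(S_t|M^t,X_{\set{B}}^n)=H(G^{b_t}|X_{\set{B}}^n)-H(G^{a_t}|X_{\set{B}}^n).
\end{equation}
Also, as $G^k$ is a $k$-bit function of $Y^n$, every $g$ satisfies
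\begin{equation}\label{eq:upper}
H(G^k|X_{\set{B}}^n)\le\min\{k,nh_{\set{B}}\}.
\end{equation}

\subsection{Choice of the Hash}\label{sec:hash}
We choose $g$ so that \eqref{eq:upper} is almost tight. Below, the constants in $O(\cdot)$ depend only on the source.

\begin{lemma}\label{lem}
There are numbers $\delta_n=O(n^{3/2}2^{-n^{1/6}})$ and, for each $n$, a map $g$ such that
\[
H(G^k|X_{\set{B}}^n)\ge\min\{k,nh_{\set{B}}\}-\delta_n
\]
for all $\set{B}\subseteq\set{L}$ and all $k\in[0,N]$ with $|k-nh_{\set{B}}|\ge n^{2/3}$.
\end{lemma}

\begin{proof}
Draw the values of $g$ independently and uniformly from $\{0,1\}^N$. Entropies are computed for fixed $g$. We write $\E_g$ for the average over $g$, and $\E$ for the average over the source. Fix a pair $(\set{B},k)$ as in the statement, and put $Z\triangleq X_{\set{B}}$, $h\triangleq h_{\set{B}}$,
\begin{align*}
\Delta&\triangleq\min\{k,nh\}-H(G^k|Z^n),\\
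J&\triangleq-\log p(Y^n|Z^n).
\end{align*}
Note that $\E[J]=nh$.

Let $q(y^n,z^n)$ be the total mass that $p(\cdot|z^n)$ gives to the sequences whose hash agrees with $g(y^n)$ in the first $k$ bits. Then $H(G^k|Z^n)=\E[-\log q(Y^n,Z^n)]$. Each sequence other than $y^n$ agrees with probability $2^{-k}$, so
\[
\E_g[q(y^n,z^n)]\le p(y^n|z^n)+2^{-k}.
\]
Jensen's inequality, applied to the average over $g$, gives
\begin{align*}
\E_g[H(G^k|Z^n)]&\ge\E[-\log(2^{-J}+2^{-k})]\\
&=k-\E[\log(1+2^{k-J})]\\
&=nh-\E[\log(1+2^{J-k})].
\end{align*}
If $k<nh$, use the second line and let $T\triangleq k-J$. If $k>nh$, use the third line and let $T\triangleq J-k$. In either case,
\[
\E_g[\Delta]\le\E[\log(1+2^T)],\qquad\E[T]\le-n^{2/3},
\]
and $T-\E[T]$ is a sum of $n$ independent copies of a bounded, zero-mean variable $V=\pm(\log p(Y|Z)+h)$. Hence,
\begin{align*}
\E_g[\Delta]
&\step{a}{\le}2\sqrt n\;\E[2^{T/\sqrt n}]\\
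&\step{b}{\le}2\sqrt n\;2^{-n^{1/6}}\big(\E[2^{V/\sqrt n}]\big)^n\\
&\step{c}{=}O(\sqrt n\,2^{-n^{1/6}}),
\end{align*}
where (a) applies $s\log(1+x)\le\log(1+x^s)\le2x^s$, valid for $x\ge0$ and $0<s\le1$, with $s=1/\sqrt n$; (b) uses independence and the bound on $\E[T]$; and (c) holds because $\E[2^{V/\sqrt n}]=1+O(1/n)$ by Taylor's formula.

There are at most $2^L(N+1)=O(n)$ pairs $(\set{B},k)$. For some $g$, the sum of their deficits $\Delta$ is therefore $O(n^{3/2}2^{-n^{1/6}})$. All the deficits are nonnegative by \eqref{eq:upper}, so this bound holds for each of them.
\end{proof}

Fix such a map $g$. It does not depend on the AAS.

\subsection{Proof of Reliability}
Let $\set{A}\in\sset{A}_t$, so that $a_t\ge nh_{\set{A}}+n^{2/3}$. In \eqref{eq:chain}, bound the first term by \eqref{eq:upper} and the second by Lemma~\ref{lem}:
\[
H(S_t|M^t,X_{\set{A}}^n)\le nh_{\set{A}}-(nh_{\set{A}}-\delta_n)=\delta_n.
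\]
A distribution with largest mass $\pi$ has entropy at least $-\log\pi\ge1-\pi$ (see \cite{FM} for sharper bounds). Applying this to the posterior distribution of $S_t$ and averaging, we obtain
\[
\Prob[\hat S_t(\set{A})\ne S_t]\le H(S_t|M^t,X_{\set{A}}^n)\le\delta_n.
\]

\subsection{Proof of Secrecy and Uniformity}
If $b_t=a_t$, the secret is empty and there is nothing to prove. Otherwise, let $\set{U}\in\sset{U}_t$, so that $b_t\le nh_{\set{U}}-n^{2/3}$. In \eqref{eq:chain}, now bound the first term by Lemma~\ref{lem} and the second by \eqref{eq:upper}:
\begin{equation}\label{eq:secrecy}
H(S_t|M^t,X_{\set{U}}^n)\ge(b_t-\delta_n)-a_t=\log|\set{S}_t|-\delta_n.
\end{equation}
Equivalently,
\[
\big(\log|\set{S}_t|-H(S_t)\big)+I(S_t;M^t,X_{\set{U}}^n)\le\delta_n.
\]
The left side is the security index of \cite{CN04}. Its two terms are nonnegative, so each is at most $\delta_n$.

\subsection{Achievable Rates}
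As $n\to\infty$, we have $\delta_n\to0$, the secret rate $(b_t-a_t)/n$ tends to $[\beta_t-\alpha_t]^+$, and the total message rate $a_t/n$ tends to $\alpha_t$. This proves Theorem~\ref{thm}.\hfill$\square$

\section{Concluding Remarks}\label{sec:conclusion}
We derived the achievability theorem of \cite{MC} from the fact that the prefixes of one hash can have almost maximal entropy for all groups at once. Time enters the argument only through the inequality $a_{t-1}\le a_t$. The map $g$ is obtained by averaging and the decoder is not efficient, so the question of a constructive scheme, raised in \cite{MC}, is not settled here.

Definition~\ref{def:ach}, like its counterpart in \cite{MC}, requires each secret to be hidden at its own time step. In our strategy, a later message may contain bits of an earlier secret. The strategy of \cite{MC} keeps message bits and secret bits apart, and its secrets are nested. To recover these features, use a hash of length $2N$ and let $S_t$ be its last $b_t-a_t$ bits. The bound on $\E_g[\Delta]$ holds for any fixed set of $k$ positions. Summing it over the $O(n^2)$ unions of a prefix and a suffix multiplies the bound on $\delta_n$ by $O(n)$, and the rest of the proof is the same.

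\appendices

\section{Proof of Corollary \ref{cor}}\label{app:threshold}
Here $h_{\set{B}}=(L-|\set{B}|)\log|\set{X}|$, so Theorem~\ref{thm} gives the rate $(u-v)\log|\set{X}|$. Conversely, take $\set{U}\subset\set{A}$ of sizes $v$ and $u$. Any strategies that satisfy Definition~\ref{def:ach} obey
\begin{align*}
\log|\set{S}_t|-o(1)
&\step{a}{\le}H(S_t|M^t,X_{\set{U}}^n)\\
&\le H(X_{\set{A}\setminus\set{U}}^n)+H(S_t|M^t,X_{\set{A}}^n)\\
&\step{b}{\le}n(u-v)\log|\set{X}|+1+o(1)\log|\set{S}_t|,
\end{align*}
where (a) uses secrecy and uniformity, and (b) uses reliability and Fano's inequality. Dividing by $n$ and letting $n\to\infty$ completes the proof.

\section{The Convention on Rates}\label{app:rates}
We first show that, for $0<\rho<R_t$, the secret alphabet can have exactly $m\triangleq\lfloor2^{n\rho}\rfloor$ elements. Let $\ell\triangleq b_t-a_t$, read $S_t$ as an integer, and replace it by $S_t'\triangleq S_t\bmod m$. The messages are unchanged, and reliability is preserved. Each value of $S_t'$ has at most $2^\ell/m+1$ preimages, so \eqref{eq:secrecy} gives
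\begin{align*}
H(S_t'|M^t,X_{\set{U}}^n)&\ge\ell-\delta_n-\log(2^\ell/m+1)\\
&=\log m-\delta_n-\log(1+m2^{-\ell}).
\end{align*}
Since $m2^{-\ell}\to0$, secrecy and uniformity follow as before.

Next, we show that no proof could give $|\set{S}_t|\ge\lfloor2^{nR_t}\rfloor$ for every source. Let $L=1$, let $X_1=Y$ be Bernoulli with parameter $1/3$, and let $\sset{A}_1=\{\{1\}\}$ and $\sset{U}_1=\{\emptyset\}$. Then $R_1=H(Y)$. Suppose that $|\set{S}_1|\ge\lfloor2^{nH(Y)}\rfloor$. The set of sequences with $p(y^n)\ge4/|\set{S}_1|$ has at most $|\set{S}_1|/4$ elements. By the central limit theorem for $-\log p(Y^n)$, its probability is at least $1/2-o(1)$. As $S_1$ is a function of $Y^n$, some subset of $\set{S}_1$ has probability at least $1/2-o(1)$ under the law of $S_1$, and at most $1/4$ under the uniform law. The relative entropy between these laws is $\log|\set{S}_1|-H(S_1)$, which by Pinsker's inequality does not tend to zero.

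\end{document}
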